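\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\I}{\mathcal I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\nacc}{n_{\mathrm{acc}}}

\title{Shannon Capacity and the Cost of Learning the Best Gaussian-Smoothed Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How much data does it take to find the best base classifier for Gaussian randomized smoothing, when every measurable classifier competes? We show that the answer is governed by the Shannon capacity $C$ of the smoothing noise on the input domain. The domain is any bounded set in any dimension. The objective is any bounded nondecreasing function of the certified $l_2$ radius, and a small additive loss of radius is allowed. Let $C\to\infty$, with the number of classes, the inverse tolerances and the diameter in units of the noise level $\sigma$ all at most $e^{o(C)}$. For radii $o(\sigma\sqrt C)$, the worst-case sample complexity is $e^{(1+o(1))C}$. For all radii up to the diameter it is at most $e^{(1+o(1))C_2}$, where $C_2\le4C$ is the capacity of the sumset of the domain. Some domains attain this bound and require $\Omega(e^{2C})$ samples. The upper bounds rest on an ensembling theorem: up to the tolerance, a weighted ensemble of that many Gaussian bumps matches the certified radius of any base classifier at every point of the domain. The results are statistical, and we do not give an efficient learner.
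\end{abstract}

\section{Introduction}
Classifiers can be fooled by small perturbations of their inputs, and certified defenses prove that this cannot happen within a stated radius. Randomized smoothing \cite{lecuyer,cohen} obtains such a radius by averaging a base classifier over Gaussian noise. Any base classifier gives a valid certificate, so the learning problem is to choose one that gives large radii.

Liu, Feng, Wang and Dong \cite{sween} approached this problem through weighted ensembles, which they call SWEEN models. They introduced the $\gamma$-robustness index, a common generalization of certified accuracy and average certified radius. They proved that, for Lipschitz $\gamma$, sufficiently many random candidates nearly attain the index of the best mixture of candidates. They also proved that the weights of $K$ candidates can be fitted to a Lipschitz surrogate loss from order $K^2/\varepsilon^2$ examples. These guarantees are relative to a prescribed distribution of candidates. Moreover, the constant in the first one grows exponentially with the squared diameter, because a large radius depends on a very small error probability. This leaves open how many candidates, and how many examples, it takes to compete with the best base classifier of any kind.

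We answer in terms of one parameter. Regard $x\mapsto x+\mathcal N(0,\sigma^2I)$ as a communication channel whose inputs must lie in the domain $\X$. Let $C$ be its capacity, and let $C_2\le4C$ be the capacity when inputs lie in $\X+\X$. In the summary below, $C\to\infty$, a radius tolerance $\eta\sigma$ and an index tolerance $\varepsilon$ are allowed, and the number of classes, $1/\eta$, $1/\varepsilon$ and $\operatorname{diam}(\X)/\sigma$ are at most $e^{o(C)}$.

\begin{enumerate}
\item \emph{Ensembling generality.} Every base classifier is matched, at all points of $\X$ simultaneously, by a weighted ensemble of Gaussian bumps. For radii $o(\sigma\sqrt C)$, $e^{(1+o(1))C}$ bumps suffice. For all radii up to the diameter, $e^{(1+o(1))C_2}$ suffice (Theorem~\ref{thm:sparse}).

\item \emph{Sample complexity.} The same numbers of examples suffice to learn a near-optimal classifier for any bounded monotone index (Theorem~\ref{thm:learn}). On every domain, $e^{(1-o(1))C}$ examples are necessary (Theorem~\ref{thm:lower}). This determines the exponent for radii $o(\sigma\sqrt C)$, which include all radii that a fixed Monte Carlo budget can certify.

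\item \emph{The cost of a large radius.} At radius $R$, our upper bound on the exponent has the second term $(R/\sigma)\sqrt{2C}$. For a range of radii it is attained, with its constant, on high-dimensional balls. On other domains, large radii require order $e^{C_2}$ and $e^{2C}$ examples, which is essentially the square of what small radii require (Theorem~\ref{thm:sharp}).
\end{enumerate}

\section{Related Work}
\textbf{Smoothing and ensembling}\quad
The certificate is due to Cohen et al.\ \cite{cohen}, and its Lipschitz formulation to Salman et al.\ \cite{salman}. Besides \cite{sween}, Horv\'ath et al.\ \cite{horvath} study smoothed ensembles and attribute their benefit to variance reduction.

\textbf{Robust learning}\quad
Classes of finite VC dimension are robustly learnable \cite{mhs}, with linear and indeed optimal dependence on the VC dimension \cite{montasser,hs}. Raman et al.\ \cite{raman} give VC bounds for probabilistic robustness, which is closely related to certified accuracy under smoothing. These bounds do not apply here, since our class of competitors has infinite VC dimension. Chandrasekaran et al.\ \cite{chandra} give algorithms that compete with the smoothed error of concepts of low intrinsic dimension and bounded surface area. Their goal is accuracy rather than a certificate.

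\textbf{Bounds without a model class}\quad
The closest results bound the convergence of Gaussian-smoothed empirical measures \cite{goldfeld}, or bound regression error through the augmentation complexity of Zhai et al.\ \cite{zhai}. The square of that complexity is $\sup_x\int\varphi_x^2/q$, where $\varphi_x$ is the noise density at $x$ and $q$ is the density of the noisy data. For a ball of radius $B$ and $q=\varphi_0$ it equals $e^{B^2/\sigma^2}\ge e^{2C}$. Converting an additive guarantee on probabilities into one on radius $R$ costs a further factor exponential in $R^2/\sigma^2$. We know of no earlier bounds that match for every domain.

\textbf{Information theory}\quad
Strong converses are usually proved for many uses of a channel, with a remainder that depends on the block length; see \cite{lvv}. We need one for an arbitrary input set. We derive it from Ehrhard's inequality \cite{ehrhard}, whose use for deviations of convex functions we take from Paouris and Valettas \cite{pv}. We also compare Gaussian shifts with tilts of a strongly log-concave measure, for which Ehrhard's inequality can fail \cite{km}. That comparison is a Slepian-type interpolation, related to Mourtada's comparison theorem for the Wills functional \cite{mourtada}. Mourtada also describes the order of magnitude of $C$ in metric terms.

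\section{Preliminaries}
\textbf{Notation}\quad
The domain $\X\subset\mathbb R^d$ is a nonempty Borel set of diameter $D<\infty$. The labels are $\Y=\{1,\dots,M\}$ with $M\ge2$. We write $\varphi_u$ for the density of $\mathcal N(u,\sigma^2I)$ and $\Phi$ for the standard normal distribution function. Logarithms are natural, and $a\ll b$ means $a=o(b)$.

\textbf{Randomized smoothing}\quad
A base classifier is a Borel map $f$ from $\mathbb R^d$ to the probability vectors on $\Y$. Its smoothed function is $g(x)=\int f\varphi_x$. The certified radius, capped at $R>0$, is
\[
r_R(x,y;g)=\mathrm{clip}\Big(\frac\sigma2\big[\Phi^{-1}(g_y(x))-\Phi^{-1}(\max_{k\ne y}g_k(x))\big];0,R\Big).
\]
Liu et al.\ take $R=D$. With the $10^5$ noise samples used in their experiments, certificates never exceed $4\sigma$.

\begin{theorem}[\cite{cohen,salman}]\label{thm:lip}
For every base classifier and class $k$, the function $\sigma\Phi^{-1}(g_k(\cdot))$ is $1$-Lipschitz or identically $\pm\infty$.
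\end{theorem}
Hence $r_R(\cdot,y;g)$ is $1$-Lipschitz, and $g$ predicts $y$ on the open ball of radius $r_R(x,y;g)$ around $x$.

\textbf{Robustness index}\quad
Let $\gamma:[0,R]\to[0,1]$ be nondecreasing and let $\eta\in(0,1]$. For a data distribution $\mathcal D$, put
\[
\I_\gamma(g)=\E_{\mathcal D}\,\gamma(r_R(x,y;g)),\qquad
\I^\eta_\gamma(g)=\E_{\mathcal D}\,\gamma\big((r_R(x,y;g)-\eta\sigma)_+\big).
\]
The first quantity is the index of \cite{sween}. If $\gamma$ is $L$-Lipschitz, the two differ by at most $L\eta\sigma$. So for the average certified radius the tolerance is absorbed into the additive error.

\begin{definition}
Let $n_\gamma$ be the least $n$ for which some map from $n$ i.i.d.\ examples to base classifiers satisfies, for every $\mathcal D$ on $\X\times\Y$ and with probability at least $0.99$,
\[
\I_\gamma(\hat g)\ge\sup_g\I_\gamma^\eta(g)-\varepsilon .
\]
Here $\hat g$ is the smoothed output, and the supremum is over all smoothed functions. Put $n^*(R)=\sup_\gamma n_\gamma$. For $R>\eta\sigma$, let $\nacc(R)$ be $n_\gamma$ for $\gamma(r)=\mathbf 1\{r\ge R-\eta\sigma\}$.
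\end{definition}
Thus $\nacc(R)$ is the cost of matching, at radius $R-\eta\sigma$, the best certified accuracy at radius $R$. If $\eta\sigma<R'\le R$, then $\nacc(R')\le n^*(R)$.

\textbf{Capacity}\quad
For a bounded set $T$, let $C_\sigma(T)$ be the supremum of the mutual information $I(U;U+\delta)$. Here $U$ is finitely supported in $T$, and $\delta\sim\mathcal N(0,\sigma^2I)$ is independent of $U$. We use two standard facts \cite{kemperman}.
\begin{itemize}
\item[(C1)] If $T$ is finite, there is a prior $\pi$ on $T$ such that $q=\sum_u\pi_u\varphi_u$ satisfies $\KL(\varphi_u\|q)\le C_\sigma(T)$ for all $u\in T$, with equality when $\pi_u>0$.
\item[(C2)] $C_\sigma(T)\le\sup_{u\in T}\KL(\varphi_u\|q)$ for every density $q$. In particular, if $N$ balls of radius $b$ cover $T$, then $C_\sigma(T)\le\log N+b^2/(2\sigma^2)$.
\end{itemize}
Write $C=C_\sigma(\X)$ and $C_2=C_\sigma(\X+\X)$. Then
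\[
C\le C_2\le 2C_{\sigma/\sqrt2}(\X)\le4C .
\]
Indeed, $\X+\X$ contains a translate of $\X$. An observation of $x+x'$ at level $\sigma$ is the sum of observations of $x$ and $x'$ at level $\sigma/\sqrt2$. Each of those is the average of two observations at level $\sigma$. Data processing and additivity of capacity give the last two inequalities.

\section{Capacity-sized weighted ensembles}
This section defines the ensembles and states the upper bounds. All proofs are in Appendix~\ref{app}.

\subsection{Overview}
Take centers $u_1,\dots,u_K$, an exponent $\beta$, and weights $W_{kc}\ge0$, with at least one positive weight for each class $c$. Each bump $\varphi_{u_k}$ casts weighted votes against the classes:
\begin{equation}\label{eq:ens}
L_c(z)=\sum_{k=1}^KW_{kc}\varphi_{u_k}(z),\qquad
\hat f_c(z)=\frac{L_c(z)^{-\beta}}{\sum_jL_j(z)^{-\beta}} .
\end{equation}
The factor $e^{-\|z\|^2/2\sigma^2}$ cancels, so each candidate is a single exponential neuron. Unlike in a SWEEN model, the weights depend on the class and act before normalization.

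For $U\subset\mathbb R^d$, let $\mathscr E_K(U)$ be the set of smoothed functions of models \eqref{eq:ens} with centers in $U$, repetitions allowed, and with
\[
\beta\in\{1,\dots,K\},\qquad W_{kc}\in\{0\}\cup\{e^{j/K}:j\in\mathbb Z,\ |j|\le K^2\}.
\]
With a sufficiently large absolute constant $c_0$, define
\begin{equation}\label{eq:K}
\begin{split}
\kappa&=c_0\sqrt{\log\frac{M(2+(D+R)/\sigma)}{\eta}},\\
K_0&=\exp\Big[\Big(\min\Big\{\sqrt C+\frac R{\sqrt2\,\sigma},\ \sqrt{C_2}\Big\}+\kappa\Big)^2\Big].
\end{split}
\end{equation}

\subsection{Certified robustness of the ensembles}
\begin{theorem}\label{thm:sparse}
For every smoothed function $g$ and every integer $K\ge K_0$, there is $\hat g\in\mathscr E_K(\X)$ such that
\[
r_R(x,y;\hat g)\ge r_R(x,y;g)-\eta\sigma\qquad\text{for all }(x,y)\in\X\times\Y .
\]
\end{theorem}

The theorem controls error probabilities as small as $\Phi(-R/\sigma)$ to relative precision. Yet in the bound through $C_2$, the radius appears only inside a logarithm.

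The proof treats each certificate as a linear constraint on the base classifier. We maximize a regularized dual objective with a slightly concave price on the multipliers. First-order optimality gives the certificates. Second-order optimality shows that each surviving center dominates its class on a noticeable part of its own error distribution, so the centers form a code. Each error distribution is a mixture of tilts of one strongly log-concave measure by vectors of $\X+\X$. Such tilts are no easier to tell apart than Gaussian shifts, and a strong converse then bounds the size of the code.

\begin{theorem}\label{thm:learn}
Let $K\ge K_0$ be an integer, let $\gamma:[0,R]\to[0,1]$ be nondecreasing, and let $\varepsilon,\alpha\in(0,1/2)$. Draw $n$ examples from any distribution $\mathcal D$ on $\mathbb R^d\times\Y$. Let $\hat g$ maximize $\sum_i\gamma(r_R(x_i,y_i;\cdot))$ over the finite set $\mathscr E_K(\{x_1,\dots,x_n\})$. There is an absolute constant $c_1$ such that, if
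\[
n\ge c_1\,\frac{KM\log(K/\varepsilon)+\log(1/\alpha)}{\varepsilon^2},
\]
then with probability at least $1-\alpha$,
\[
\I_\gamma(\hat g)\ge\sup_g\I^\eta_\gamma(g)-\varepsilon-\mathcal D(x\notin\X).
\]
\end{theorem}

The learner optimizes the index itself, with exact smoothed probabilities. It does not use $\X$, so one may choose $\X$ to be any bounded set of small capacity that carries most of the data.

\section{Lower bounds}
The next bound holds for every domain and for learners with arbitrary base classifiers as outputs.

\begin{theorem}\label{thm:lower}
Let $R>\eta\sigma$ and $\varepsilon<1/64$, and put $t=R/\sigma+2$. Then
\[
\nacc(R)\ge\frac1{400\,\varepsilon^2}\exp\big(C-t\sqrt{2C}-t^2\big).
\]
\end{theorem}

Combining Theorem~\ref{thm:learn} with Theorem~\ref{thm:lower} at radius $R$ or $\min\{R,2\sigma\}$ gives the main consequence.

\begin{corollary}
Consider any sequence of problems with $R>\eta\sigma$, $\varepsilon<1/64$, $C\to\infty$ and
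\[
\log\frac{M(2+(D+R)/\sigma)}{\eta\varepsilon}=o(C).
\]
Then $(1-o(1))C\le\log n^*(R)\le(1+o(1))C_2$. If also $R\ll\sigma\sqrt C$, then both $\log n^*(R)$ and $\log\nacc(R)$ equal $(1+o(1))C$.
\end{corollary}

For example, let $\X=[0,1]^d$ and fix all other parameters. Capacity is additive over coordinates, so the two theorems give
\[
\log n^*(R)=d\,C_\sigma([0,1])+O(\sqrt{d\log d}).
\]

Demanding a larger radius reduces the number of points that can be labeled arbitrarily. One might therefore expect learning to become easier. It can become much harder, and both terms of the minimum in \eqref{eq:K} are attained in the following sense.

\begin{theorem}\label{thm:sharp}
Let $M=2$ and $\sigma=1$. Fix $\eta\in(0,1]$ and $\varepsilon\in(0,1/64)$.
\begin{enumerate}
\item[(a)] Let $B\to\infty$ and $\sqrt{\log B}\ll R\ll B$. Let $\X$ be the ball of radius $B$ in $\mathbb R^d$, with $d$ sufficiently large in terms of $B$ and $R$. Then $C\le B^2/2$, and
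\[
\log\nacc(R)=\tfrac12B^2+(1+o(1))BR .
\]
\item[(b)] There are finite domains, indexed by $k\to\infty$, with $D=O(\log k)$ and $C=(1+o(1))\log k$, such that $\nacc(2\log k)=\Omega(\max\{e^{2C},e^{C_2}\})$.
\end{enumerate}
\end{theorem}

\section{Conclusions}
Under the growth conditions above, capacity determines the exponent of the sample complexity of Gaussian smoothing at radii $o(\sigma\sqrt C)$. Sparse weighted ensembles attain it. At larger radii the exponent can double, and it is never more than $(4+o(1))C$. We have not determined the worst-case factor between $2$ and $4$. Our learner is an exhaustive search. Since $e^C$ is enormous on the cube of images, the lower bound also shows that a guarantee at practical sample sizes must restrict the data or the competing models.

\appendix
\section{Proofs}\label{app}
Rescale so that $\sigma=1$, and put $\rho=\Phi(-R)\le1/2$. We use the following elementary bounds, valid for $t\ge0$:
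\begin{equation}\label{eq:tails}
\frac{e^{-(t+1)^2/2}}{\sqrt{2\pi}}\le\Phi(-t)\le\frac{e^{-t^2/2}}2,\qquad
\frac{\Phi(-t-1)}{\Phi(-t)}\le\min\{\tfrac13,e^{-t}\}.
\end{equation}

\subsection{Gaussian inequalities}
Ehrhard's inequality \cite{ehrhard} states that for a standard Gaussian measure $\mu$, nonempty convex sets $A,A'$ and $0<s<1$,
\[
\Phi^{-1}(\mu(sA+(1-s)A'))\ge s\Phi^{-1}(\mu(A))+(1-s)\Phi^{-1}(\mu(A')).
\]

\begin{lemma}\label{lem:density}
Let $q$ be a finite mixture of densities $\varphi_u$. Fix $x$, let $Z\sim\varphi_x$, and put $\iota=\log(\varphi_x/q)$ and $J=\KL(\varphi_x\|q)$. There is $a\ge0$ with $|a-\sqrt{2J+1}|\le1$ such that
\begin{align*}
\mathbb P[\iota(Z)>a^2/2+at]&\le\Phi(-t)&&(t\ge0),\\
\mathbb P[\iota(Z)<a^2/2-at]&\le\Phi(-t)&&(0\le t\le a).
\end{align*}
\end{lemma}
\begin{proof}
The ratio $q/\varphi_x$ is a sum of exponentials of affine functions, so $\iota$ is concave. Define
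\[
Q(t)=\max\{\lambda:\mathbb P[\iota(Z)\ge\lambda]\ge\Phi(-t)\}.
\]
This function is nondecreasing, and $\iota(Z)$ has the law of $Q(\xi)$ for $\xi\sim\mathcal N(0,1)$. The convex sets $A_\lambda=\{\iota\ge\lambda\}$ satisfy $sA_\lambda+(1-s)A_{\lambda'}\subseteq A_{s\lambda+(1-s)\lambda'}$. Ehrhard's inequality with $\lambda=Q(t)$ and $\lambda'=Q(t')$ therefore shows that $Q$ is concave.

Let $b=Q'(t)$ at a point of differentiability. Bounding $Q$ by its tangent gives
\[
1=\int q=\E e^{-Q(\xi)}\ge\E e^{-Q(t)-b(\xi-t)}=e^{-Q(t)+bt+b^2/2}.
\]
Hence $(t+Q'(t))^2\le t^2+2Q(t)$ almost everywhere. So $G(t)=\sqrt{t^2+2Q(t)}$ is well defined, and $|(G^2)'|\le2G$ almost everywhere. It follows that $\sqrt{G^2+\epsilon}$ is $1$-Lipschitz for every $\epsilon>0$, and thus so is $G$.

Put $a=G(0)$. Since $\E G(\xi)^2=2J+1$ and $|G(\xi)-a|\le|\xi|$, the triangle inequality in $L^2$ gives the bound on $a$. The inequality $G(t)\le a+t$ gives $Q(t)\le a^2/2+at$. For $t\le a$, the inequality $G(-t)\ge a-t$ gives $Q(-t)\ge a^2/2-at$.
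\end{proof}

\begin{lemma}\label{lem:converse}
Let $u_1,\dots,u_N\in T$, not necessarily distinct, and let $0<\tau\le1$. If $\int\max_i\varphi_{u_i}\ge N\tau$, then
\[
N\le2\exp\Big[\Big(\sqrt{C_1(T)}+\sqrt2+\sqrt{\log(1/\tau)}\Big)^2\Big].
\]
\end{lemma}
\begin{proof}
Take $q$ from (C1) for $\{u_1,\dots,u_N\}$. Put $a=\sqrt{2C_1(T)}+2$, $t=\sqrt{2\log(1/\tau)}$ and $\lambda=a^2/2+at$. Pointwise,
\[
\max_i\varphi_{u_i}\le e^\lambda q+\sum_i\varphi_{u_i}\mathbf 1\{\varphi_{u_i}>e^\lambda q\}.
\]
By Lemma~\ref{lem:density}, each summand has integral at most $\Phi(-t)\le\tau/2$. Thus $N\le2e^\lambda/\tau=2e^{(a+t)^2/2}$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $h>0$ be smooth, with $\log h$ concave and Lipschitz. Put $\mu_u=h\varphi_u/\int h\varphi_u$. Then for all $u_1,\dots,u_N\in\mathbb R^d$,
\[
\int\max_i\mu_{u_i}\le\int\max_i\varphi_{u_i}.
\]
\end{lemma}
\begin{proof}
Let $Z,Z'$ be independent standard Brownian motions, and put $h_s(z)=\E h(z+Z_s)$. For $0\le s\le1$, define
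\begin{align*}
X_i(s)&=e^{\langle u_i,Z_s\rangle-s\|u_i\|^2/2}\,\frac{h_{1-s}(Z_s+(1-s)u_i)}{h_1(u_i)},\\
Y_i(s)&=e^{\langle u_i,Z'_s\rangle-s\|u_i\|^2/2}.
\end{align*}
These are the martingales with terminal values $(\mu_{u_i}/\varphi_0)(Z_1)$ and $(\varphi_{u_i}/\varphi_0)(Z_1')$. Both start at $1$. They satisfy $dY_i=Y_i\langle u_i,dZ'\rangle$ and $dX_i=X_i\langle v_i,dZ\rangle$, where
\[
v_i(s)=u_i+\nabla\log h_{1-s}(Z_s+(1-s)u_i).
\]
For $s>0$, the function $\log h_s$ is concave, since convolution preserves log-concavity. Also $\log h_s(z)+\|z\|^2/(2s)$ is a log-Laplace transform, so it is convex. Hence the Jacobian of the map $u_i\mapsto v_i(s)$ lies between $0$ and $I$, and
\[
\|v_i(s)-v_j(s)\|\le\|u_i-u_j\|.
\]

Fix $k\ge2$. On $(0,\infty)^N$ let $\Theta(y)=\|y\|_k$ and $\pi_i=(y_i/\Theta)^k$. Then
\[
y_iy_j\partial_{ij}\Theta=(k-1)\Theta\,(\pi_i\mathbf 1\{i=j\}-\pi_i\pi_j).
\]
Evaluate these quantities at $y_i=X_i(s)Y_i(t)$, and put $F(s,t)=\E\Theta$. The $v_i$ are bounded because $\log h$ is Lipschitz, so all moments of $X_i$ and $Y_i$ are bounded. It\^o's formula gives the continuous partial derivatives
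\begin{align*}
\partial_sF&=\tfrac{k-1}4\,\E\,\Theta\sum_{i,j}\pi_i\pi_j\|v_i(s)-v_j(s)\|^2,\\
\partial_tF&=\tfrac{k-1}4\,\E\,\Theta\sum_{i,j}\pi_i\pi_j\|u_i-u_j\|^2.
\end{align*}
Thus $F(s,1-s)$ is nonincreasing, and $F(1,0)\le F(0,1)$. By homogeneity this says $\int\|(\mu_{u_i})_i\|_k\le\int\|(\varphi_{u_i})_i\|_k$. Let $k\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}
We first prove a version for finite sets.

\begin{prop}\label{prop:finite}
Let $\mathcal S\subset\X\times\Y$ be finite and nonempty, with set of inputs $U$. For every smoothed function $g$ and integer $K\ge K_0$, some $\hat g\in\mathscr E_K(U)$ satisfies $r_R(x,y;\hat g)\ge r_R(x,y;g)-\eta/2$ on $\mathcal S$.
\end{prop}

The dual objective below is a softened Bayes risk, as in the theory of least favorable priors. Using second-order conditions with a concave penalty to exclude small coefficients is a known device in sparse regression \cite{cxy}.

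\begin{proof}
Translate so that $0\in U$. Let $f$ be a base classifier with smoothed function $g$. Set
\begin{gather*}
\theta=\frac\eta{150M^2},\qquad s=\lceil\theta^{-1}\log M\rceil,\qquad\beta=s+1,\qquad\Gamma=\frac{17\beta}{\theta^2},\\
A=2+\log\frac M\rho,\qquad\omega=\frac{\theta^2}A,\qquad\overline w=\frac{4M}{\theta^2\rho},\\
\underline w=\frac1{\overline w}\Big(\frac{\theta^2\rho\,e^{-D^2}}{4\Gamma}\Big)^2,\qquad
\Lambda=\log(1+\overline w/\underline w),\qquad\tau=\frac{\theta\omega}{4M\Gamma\Lambda}.
\end{gather*}
By \eqref{eq:tails}, each of $\beta/\theta$, $1/\tau$, $\log\overline w$ and $|\log(\theta\underline w)|$ is at most an absolute power of $M(2+D+R)/\eta$.

Let $i$ range over the triples $(x_i,y_i,k_i)$ with $(x_i,y_i)\in\mathcal S$ and $k_i\ne y_i$. Write $\varphi_i=\varphi_{x_i}$, keeping $\varphi_0$ for the density centered at the origin. Put $\ell_i=1-g_{y_i}(x_i)$. Define costs and budgets by
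\[
v_{ic}=\mathbf 1\{c=k_i\}+\theta\mathbf 1\{c\ne y_i\},\qquad b_i=g_{k_i}(x_i)+\theta(\ell_i+\rho).
\]
Then $\langle v_i,g(x_i)\rangle\le b_i$ and $b_i\ge\theta\rho$. For a vector $w\ge0$, put
\begin{gather*}
L_c=\varphi_0+\sum_iw_iv_{ic}\varphi_i,\qquad
p_c=\varphi_0+\sum_{i:y_i=c}w_i\varphi_i,\qquad p=\sum_cp_c,\\
S=\Big(\sum_cL_c^{-s}\Big)^{-1/s},\qquad H=\sum_cp_c\log\frac p{p_c},\qquad
\Psi(w)=\int(S+\omega H).
\end{gather*}

\emph{Step 1: an upper bound on $\Psi$.}
Since $S\le\min_cL_c\le\langle f,L\rangle$, we have $\int S\le1+\sum_iw_ib_i$. Gibbs' inequality gives $H\le\sum_cp_c\log(1/q_c)$ for every probability vector $q$. Take $q_c=(1-\rho)\mathbf 1\{c=k\}+\rho/M$ and average over $k$ with weights $f_k(z)$. This gives $H\le A\sum_cp_c(\rho+1-f_c)$, and so $\int H\le A(2M+\theta^{-1}\sum_iw_ib_i)$. Therefore
\begin{equation}\label{eq:dual}
0\le\Psi(w)\le2M+(1+\theta)\sum_iw_ib_i .
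\end{equation}

\emph{Step 2: derivatives.}
Let $\partial_i=\partial/\partial w_i$ and $y=y_i$. The numbers $\pi_c=(S/L_c)^s$ form a probability vector. Direct differentiation gives
\begin{align*}
\partial_iS&=\varphi_i\sum_cv_{ic}\pi_c^{1+1/s},&
-\partial_i^2S&=\beta S\operatorname{Var}_{c\sim\pi}\Big(\frac{v_{ic}\varphi_i}{L_c}\Big),\\
\partial_iH&=\varphi_i\log\frac p{p_y},&
-\partial_i^2H&=\frac{\varphi_i^2}{p_y}\Big(1-\frac{p_y}p\Big).
\end{align*}
Let $L_*=\min_{c\ne y}L_c$. For every index $j$ we have $v_{jy_j}=0$, and $\theta\le v_{jc}\le2$ for $c\ne y_j$. Hence $L_*\ge\theta p_y$ and $L_y\le2(p-p_y)$, which give
\[
\frac S{L_*}\le\min\Big\{1,\frac{2(p-p_y)}{\theta p_y}\Big\}\le\frac4\theta\Big(1-\frac{p_y}p\Big).
\]
The variance above is at most $4\varphi_i^2/L_*^2$. It follows that
\begin{equation}\label{eq:curv}
-\partial_i^2\Psi\le\Gamma\int\frac{\varphi_i^2}{p_y}\Big(1-\frac{p_y}p\Big)\le\Gamma\int\frac{\varphi_i^2}{\varphi_0}\le\Gamma e^{D^2}.
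\end{equation}
Differentiation under the integral is valid. Locally uniformly in $w$, the first derivatives are $O((1+\|z\|)\varphi_i)$ and the second derivatives are $O(\varphi_i^2/\varphi_0)$.

\emph{Step 3: choosing the weights.}
Define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and
\[
\psi'(t)=1+3\theta-\frac\theta\Lambda\log\Big(1+\frac{\min\{t,\overline w\}}{\underline w}\Big)\in[1+2\theta,1+3\theta].
\]
The function $\Psi(w)-\sum_ib_i\psi(w_i)$ is continuous and is nonnegative at $0$. By \eqref{eq:dual}, it is at most $2M-\theta\sum_ib_iw_i$. So it has a maximizer $w\ge0$, and $w_i\le\overline w/2$ for all $i$. Fix this $w$.

First-order optimality gives $\partial_i\Psi\le(1+3\theta)b_i$ for all $i$. Both $\partial_iS$ and $\partial_iH$ are nonnegative, so each part of $\partial_i\Psi$ obeys this bound. Let $\hat f$ be the ensemble \eqref{eq:ens} with these $L_c$ and $\beta$, and let $\hat g$ be its smoothed function. Since $\sum_c\pi_c^{1+1/s}\ge M^{-1/s}\ge e^{-\theta}$, we have $\hat f_c\le e^\theta\pi_c^{1+1/s}$. Using also $1-t\le\log(1/t)$, we obtain
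\begin{equation}\label{eq:first}
\hat g_{k_i}(x_i)\le e^\theta(1+3\theta)b_i,\qquad
m_i:=\int\varphi_i\Big(1-\frac{p_{y_i}}p\Big)\le\frac{2b_i}\omega .
\end{equation}

Call $i$ \emph{active} if $w_i>0$. For active $i$, second-order optimality gives
\[
-\partial_i^2\Psi\ge\frac{\theta b_i}{\Lambda(\underline w+w_i)}.
\]
We have $\Lambda\underline w\le\sqrt{\overline w\,\underline w}$, because $\log(1+t)\le\sqrt t$. If $w_i\le\underline w$, the right side above would thus be at least $2\Gamma e^{D^2}$, contradicting \eqref{eq:curv}. So $w_i>\underline w$. Put $a_i=w_i\varphi_i/p_{y_i}$, and note that $\sum_ia_i\le M$ pointwise. Multiplying by $w_i$ and using \eqref{eq:curv} yields
\begin{equation}\label{eq:second}
\int a_i\,\varphi_i\Big(1-\frac{p_{y_i}}p\Big)\ge\frac{\theta b_i}{2\Gamma\Lambda}\qquad\text{for every active }i.
\end{equation}

\emph{Step 4: counting active indices.}
Suppose there are $N\ge1$ active indices, and let the maxima below range over them. By \eqref{eq:second} and $b_i\ge\theta\rho$, we have $\int a_i\varphi_i\ge M\tau\rho$. Summing gives
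\begin{equation}\label{eq:code1}
\int\max_i\varphi_i\ge N\tau\rho .
\end{equation}

For a bound without the factor $\rho$, consider the probability densities
\[
\nu_i=\frac{\varphi_i}{m_i}\Big(1-\frac{p_{y_i}}p\Big).
\]
By \eqref{eq:first} and \eqref{eq:second}, $\int a_i\nu_i\ge M\tau$. The function $h=\varphi_0/p$ is the reciprocal of a finite sum of exponentials of affine functions, so Lemma~\ref{lem:compare} applies to it. For $x'\in U$, the function $\varphi_i\varphi_{x'}/p$ is a constant multiple of $h\varphi_{x_i+x'}$. Since $p-p_{y_i}$ is a nonnegative combination of the $\varphi_{x'}$, the density $\nu_i$ is a mixture of the densities $\mu_{x_i+x'}$. Hence some $u_i\in U+U$ satisfies $\int a_i\mu_{u_i}\ge M\tau$. Summing and applying Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:code2}
\int\max_i\varphi_{u_i}\ge\int\max_i\mu_{u_i}\ge N\tau .
\end{equation}

Apply Lemma~\ref{lem:converse} to \eqref{eq:code1} with $T=\X$, and to \eqref{eq:code2} with $T=\X+\X$. Since $\sqrt{\log(1/\rho)}\le R/\sqrt2+2$, we get $N+1\le K_0$ when $c_0$ is large. This also holds if $N=0$. Thus $\hat f$ has at most $K$ centers, including the origin.

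\emph{Step 5: rounding.}
The nonzero weights of $\hat f$ lie in $[\theta\underline w,\overline w]$. For large $c_0$, their logarithms have absolute value at most $K-1$, and $\beta\le\theta K$. Round them down to the grid. Each $\hat f_c$ grows by a factor of at most $e^{\beta/K}\le e^\theta$. From now on $\hat g\in\mathscr E_K(U)$ denotes the rounded model. By \eqref{eq:first},
\begin{equation}\label{eq:prob}
\hat g_{k_i}(x_i)\le(1+6\theta)b_i\le g_{k_i}(x_i)+8\theta(\ell_i+\rho).
\end{equation}

\emph{Step 6: from probabilities to radii.}
Fix $(x,y)\in\mathcal S$. Put $\ell=1-g_y(x)$ and $m=\max_{k\ne y}g_k(x)$, and define $\hat\ell,\hat m$ in the same way from $\hat g$. The unclipped radius is $-\frac12[\Phi^{-1}(\ell)+\Phi^{-1}(m)]$. We may assume it is positive. Then $1-\ell\ge1/M$ and $\ell/M\le m\le1/2$.

If $\ell\le\rho/2$, summing \eqref{eq:prob} gives $\hat m\le\hat\ell\le\rho$. Hence $r_R(x,y;\hat g)=R$.

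Otherwise $\ell+\rho\le3\ell$. Then \eqref{eq:prob} gives, for both $t=\ell$ and $t=m$,
\[
\hat t\le t+\zeta\min\{t,1-t\},\qquad\zeta=24M^2\theta\le\tfrac12 .
\]
The function $\Phi'\circ\Phi^{-1}$ is concave, so it is at least $\sqrt{2/\pi}\min\{t,1-t\}$. Therefore $\Phi^{-1}(\hat t)\le\Phi^{-1}(t)+3\zeta$. The radius falls by at most $3\zeta\le\eta/2$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:sparse}.}
Let $U\subset\X$ be a finite $\eta/4$-net, and apply Proposition~\ref{prop:finite} to $U\times\Y$. Both radii are $1$-Lipschitz by Theorem~\ref{thm:lip}. So the loss at any point of $\X$ is at most $\eta/2+2\cdot\eta/4=\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:learn}}
We use sample compression \cite{lw}. A model available to the learner is described by $K$ sample indices, an exponent and a matrix of grid weights. The number of descriptions is at most
\[
N=n^KK(2K^2+2)^{KM}.
\]
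Fix a description and condition on the examples that it names. The remaining examples are independent of the model. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha/2$ the empirical and true indices of every available model differ by at most
\[
\frac Kn+\sqrt{\frac{\log(4N/\alpha)}{2n}}\le\frac\varepsilon4 .
\]
The last inequality uses $M\le K$ and a large $c_1$.

Fix $g$ within $\varepsilon/4$ of the supremum of $\I_\gamma^\eta$. By Hoeffding's inequality, with probability at least $1-\alpha/2$,
\[
\frac1n\sum_{i:x_i\in\X}\gamma\big((r_R(x_i,y_i;g)-\eta)_+\big)\ge\I_\gamma^\eta(g)-\mathcal D(x\notin\X)-\frac\varepsilon4 .
\]
Apply Proposition~\ref{prop:finite} to the examples with $x_i\in\X$. It gives an available model whose empirical index is at least the left side. If there are no such examples, any model will do. The empirical maximizer does at least as well, and adding the three errors proves the claim.\qed

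\subsection{Proof of Theorem~\ref{thm:lower}}
We first find
\[
m\ge\exp\big(C-(R+2)\sqrt{2C}-(R+2)^2\big)
\]
points of $\X$ on which every labeling can be certified at radius $R$. If $\sqrt{2C}<R+2$, one point suffices. Otherwise we use Shannon's random coding argument.

Choose a finite $T\subset\X$ with $C_1(T)\ge C-1/2$, and take $\pi,q$ from (C1). Put
\[
a=\sqrt{2C}-1\ge R+1,\qquad\lambda=a^2/2-a(R+1),\qquad A_x=\{\varphi_x\ge e^\lambda q\}.
\]
Then $\int_{A_x}q\le e^{-\lambda}$. If $\pi_x>0$, the constant given by Lemma~\ref{lem:density} is at least $a$. Since $u^2/2-u(R+1)$ increases for $u\ge R+1$, that lemma gives
\[
\int_{A_x^c}\varphi_x\le\Phi(-R-1)\le\rho/3 .
\]

Draw $N=\lceil\rho e^\lambda/6\rceil$ points $x_j$ independently from $\pi$. The sets $V_j=A_{x_j}\setminus\bigcup_{l\ne j}A_{x_l}$ are disjoint, and
\[
\E\int_{V_j^c}\varphi_{x_j}\le\rho/3+(N-1)e^{-\lambda}\le\rho/2 .
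\]
So for some draw, $m\ge N/2$ indices satisfy $\int_{V_j}\varphi_{x_j}>1-\rho\ge1/2$. The corresponding points are distinct, since the sets are disjoint. A base classifier equal to $y_j$ on $V_j$ certifies $(x_j,y_j)$ at radius $R$, whatever the labels are. Finally, $m\ge\rho e^\lambda/12$, and \eqref{eq:tails} gives the claimed bound on $m$.

Now consider distributions on these points with labels in $\{1,2\}$. The best certified accuracy at radius $R$ equals the best accuracy of any labeling. A point certified at radius $R-\eta>0$ is classified correctly. Hence a successful learner agnostically learns the class of all binary functions on $m$ points. By \cite[Theorem~5.2]{ab}, agnostically learning a class of VC dimension $m$, with excess error $\varepsilon$ and failure probability both below $1/64$, takes at least $m/(320\varepsilon^2)$ examples.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
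Call the classes $+$ and $-$. The unclipped radius of $(x,\pm)$ is $\pm\Phi^{-1}(g_+(x))$. In each part we construct a random distribution on which some classifier has certified accuracy $1$ at radius $R$. We then show that, given too few examples, every learner leaves an expected fraction at least $1/8$ uncertified at radius $R-1$. A successful learner leaves at most $\varepsilon+0.01<1/8$. The vectors $\mathbf e_l,\mathbf e'_j$ below are all orthonormal.

\emph{Part (a).}
By (C2), $C\le B^2/2$. Since $\kappa=O(\sqrt{\log B})\ll R$, the upper bound follows from Theorem~\ref{thm:learn}. For the lower bound, put
\begin{gather*}
a=B-2R+4,\qquad b=\sqrt{B^2-a^2},\qquad s=4\sqrt R,\\
t_1=B-R-1,\qquad t_2=B-R+5,\\
k=\lfloor\rho e^{t_1^2/2}/3\rfloor,\qquad m=\lfloor e^{b^2/2-bs}\rfloor .
\end{gather*}
Here $b^2=(4+o(1))BR$ and $s\ll b$. Also $\log k=B^2/2-(1+o(1))BR$. Hence
\[
\log(km)=B^2/2+(1+o(1))BR .
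\]
Let $\Delta=\Phi(R-1)-\Phi(R-3)$ and $J=\lceil2e^{b^2}/\Delta^2\rceil$, and assume $d\ge k+J$. For $l\le k$ and $i\le m$, choose $j(l,i)$ independently and uniformly from $\{1,\dots,J\}$. To draw an example, choose $(l,i)$ uniformly and output one of
\[
(B\mathbf e_l,\,-),\qquad(a\mathbf e_l+b\mathbf e'_{j(l,i)},\,+),
\]
each with probability $1/2$.

Write $z_l,z'_j$ for the coordinates of $z$. Consider the base classifier that predicts $-$ exactly when, for some $l$, either $z_l>t_2$, or both $z_l>t_1$ and $\max_iz'_{j(l,i)}\le b-s$. Its noisy errors at negative and positive examples are at most, respectively,
\begin{gather*}
\Phi(-R-1)+\Phi(5-R)\,m\,\Phi(s-b),\\
\Phi(-R-1)+\Phi(5-R)\,\Phi(-s)+k\,\Phi(-t_1).
\end{gather*}
Since $(\log\Phi)'\le R+1$ on $[-R,\infty)$, we have $\Phi(5-R)\le e^{5R+5}\rho$. Both $m\Phi(s-b)$ and $\Phi(-s)$ are at most $e^{-8R}$. So for large $R$ every term is at most $\rho/3$, and all examples are certified at radius $R$.

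Next let $f$ be any base classifier that certifies $(B\mathbf e_l,-)$ at radius $R-1$. Theorem~\ref{thm:lip} gives $g_+(a\mathbf e_l)\le\Phi(R-3)$. For $\delta\sim\mathcal N(0,I)$,
\[
g_+(a\mathbf e_l+b\mathbf e'_j)-g_+(a\mathbf e_l)=\E\big[f_+(a\mathbf e_l+\delta)\,(e^{b\delta'_j-b^2/2}-1)\big].
\]
The functions $e^{b\delta'_j-b^2/2}-1$ are orthogonal and have squared norm less than $e^{b^2}$. By Bessel's inequality, at most $e^{b^2}/\Delta^2\le J/2$ of these differences reach $\Delta$. So $f$ certifies $(a\mathbf e_l+b\mathbf e'_j,+)$ at radius $R-1$ for at most half of the indices $j$.

If $n\le km/2$, a fresh pair $(l,i)$ was not drawn in training with probability at least $1/2$. In that case $j(l,i)$ is uniform and independent of the learner's output. With conditional probability at least $1/2$, one of the two examples attached to $(l,i)$ is then uncertified. The expected uncertified fraction is at least $1/8$, so $\nacc(R)>km/2$.

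\emph{Part (b).}
We use pairs of incompatible examples, as in the lower bounds of \cite{mhs}. Let $R=2\log k$ and $L=3+\sqrt2(R+1)$. The domain consists of the points
\[
x^+_{lj}=L\mathbf e_l+6\mathbf e'_j,\qquad x^-_{lj}=6\mathbf e_l+L\mathbf e'_j,\qquad1\le l,j\le k .
\]
It has diameter $O(\log k)$ and is covered by $2k$ balls of radius $6$. By (C2),
\[
C\le\log(2k)+18,\qquad C_2\le2\log(2k)+72 .
\]
Nearest-neighbor decoding of the $k$ points $x^+_{l1}$ has error at most $k\Phi(-R-1)=o(1)$. So Fano's inequality gives $C\ge(1-o(1))\log k$.

Expanding the squared distances shows that
\begin{align*}
\|x^+_{lj}-x^-_{l'j'}\|&\ge\sqrt2(L-3)=2(R+1)\qquad\text{if }(l,j)\ne(l',j'),\\
\|x^+_{lj}-x^-_{lj}\|&=\sqrt2(L-6)<2(R-1).
\end{align*}
Choose independent uniform signs $s_{lj}$, and let the data be uniform on the $k^2$ examples $(x_{lj}^{s_{lj}},s_{lj})$. The nearest-neighbor classifier on these examples has noisy error at most $k^2\Phi(-R-1)\le\rho$ at each of them, by \eqref{eq:tails}. So it certifies all of them at radius $R$.

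By Theorem~\ref{thm:lip}, no smoothed function certifies both $(x^+_{lj},+)$ and $(x^-_{lj},-)$ at radius $R-1$. If $n\le k^2/2$, at least half of the signs are unobserved and independent of the learner's output. The expected uncertified fraction is then at least $1/4$. Hence $\nacc(R)>k^2/2=\Omega(\max\{e^{2C},e^{C_2}\})$.\qed

\end{document}
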